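\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\def\B{\mathbb{B}}
\def\F{\mathbb{F}}
\def\T{\mathbb{T}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\cP{\mathcal{P}}
\def\cL{\mathcal{L}}
\def\RM{\mathrm{RM}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\En}{En}
\DeclareMathOperator{\val}{val}

\title{Nearest-Codeword Decoding Beyond the Minimum Distance in RM Codes of Every Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study worst-case decoding of the Reed-Muller code $\RM(m,r)$, of length $n$ and minimum distance $d$, for arbitrary $r$. For every fixed $\varepsilon>0$, we give a deterministic polynomial-time algorithm that finds a nearest codeword whenever the received word is within $(2-\varepsilon)d$ of the code. Under the randomized Exponential Time Hypothesis, the constant $2$ is optimal for $2\le r\le(1-\delta)m$, with $\delta>0$ fixed. This barrier disappears if a small additive loss is allowed. For any fixed $K$ and $\varepsilon$, given a word within $Kd$ of the code, a randomized decoder finds with high probability a codeword whose distance is within $\varepsilon d$ of the optimum, in expected time $O(n\log^3 n)$. It therefore corrects every error pattern of weight at most $Kd$ that maximum-likelihood decoding corrects with margin greater than $\varepsilon d$. The constants depend on $K$ and $\varepsilon$ and are very large, but they do not depend on $r$. Both decoders use one subspace projection per recursive call.
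\end{abstract}

\section{Introduction}
Reed-Muller (RM) codes date from 1954 \cite{muller}. The code $\RM(m,r)$ has length $n=2^m$ and minimum distance $d=2^{m-r}$, and Reed's decoder \cite{reed} corrects any pattern of fewer than $d/2$ errors. The codes are now known to achieve capacity \cite{kudekar,reeves,abbesandon}, so a maximum-likelihood (ML) decoder, which returns a nearest codeword, corrects many patterns of far larger weight. We ask how far past $d/2$ an efficient decoder can keep up with the ML decoder on \emph{every} error pattern.

Recursive decoding \cite{dumer}, Recursive Projection-Aggregation (RPA) \cite{yeabbe,rameshwar} and the algebraic decoder of \cite{ssv} go well beyond $d/2$ when the errors are random. For arbitrary errors, the main tool is list decoding. When $r$ is fixed, it takes polynomial time up to radius $(1-\varepsilon)d$ by Gopalan, Klivans and Zuckerman \cite{gkz}, and up to $(2-\varepsilon)d$ by Kaufman and Lovett \cite{kl}. When $r$ is proportional to $m$, as it is at constant rate, their bounds are only quasi-polynomial. Indeed, a ball of radius $d$ around a codeword contains at least $2^{r(m-r)}$ codewords. At larger radii, a nearly nearest codeword can be found for $r=2$ \cite{tw,cs}, a weakly correlated codeword can be found for $r=3$ \cite{klt}, and the distance to the code can be estimated for each fixed $r$ \cite{hl}. For constant rate, we know of no earlier polynomial-time algorithm that finds a nearest codeword even at radius $d$.

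Our starting point is the work of Rathore and Kashyap \cite{rk}. They showed that RPA needs only a few projections to correct bursts and other structured patterns of weight less than $d/2$, and asked whether structure can also be exploited above $d/2$. We show that if the majority vote of RPA is replaced by a stronger step, then up to any constant multiple of $d$ the only property the errors need is that ML decoding corrects them with a small margin.

We prove three theorems, with $K\ge1$ and $\varepsilon,\delta>0$ fixed. Theorem~\ref{thm:exact} gives exact ML decoding up to radius $(2-\varepsilon)d$, in polynomial time and for every order. Theorem~\ref{thm:hard} shows that this is impossible at radius $2d$ for $2\le r\le(1-\delta)m$, assuming the randomized Exponential Time Hypothesis (ETH). Theorem~\ref{thm:main} shows that, up to radius $Kd$ and for every order, a randomized decoder comes within $\varepsilon d$ of the optimum in expected time $O(n\log^3n)$. These results are asymptotic, and we do not estimate the constants.

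The decoders first decode one projection and one half of the received word, as in \cite{dumer}. This gives a codeword at distance $O(d)$, so the residual pattern is known and sparse. They then locate the few affine subspaces on which the residual is dense, and improve the codeword by decoding RM codes of \emph{bounded} order on them. The improvement keeps the distance from growing along the recursion. This is an instance of iterative compression, a technique due to Reed, Smith and Vetta \cite{rsv}.

\section{Notation and Preliminaries}

\subsection{Notations}
Let $V=\F_2^m$ and $s=m-r$, so that $d=2^s$. We identify a binary word indexed by $V$ with its support. Thus $|y|$ is the weight of $y$, and $y\oplus y'$ is a symmetric difference. We use $+$ for sums of points and for sumsets. The distance from $y$ to the code under discussion is $\dist(y)$. Logarithms are to base $2$, and running times count arithmetic operations. Implied constants may depend on parameters declared fixed, but never on $m$ or $r$.

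A \emph{flat} is a coset of a subspace, and that subspace is its \emph{direction}. Flats with directions $U_1,U_2,\ldots$ are \emph{$\Delta$-separated} if $\dim(U_i\cap U_j)\le s-\Delta$ for $i\ne j$. Any two of them then share at most $2^{-\Delta}d$ points.

For $S\subseteq V$, let $\nu_S(h)=|S\cap(S+h)|$. The \emph{additive energy} of $S$ is $\En(S)=\sum_h\nu_S(h)^2\le|S|^3$. By Cauchy-Schwarz, every flat $F$ satisfies
\begin{equation}\label{eq:energy}
|S\cap F|^4\le |F|\,\En(S).
\end{equation}

Given a set $E\subseteq V$, the \emph{gain} of a word $g$ is
$$\gain(g)=|E|-|E\oplus g|=|g\cap E|-|g\setminus E|.$$
If $g_i\subseteq F_i$, then comparing contributions point by point gives
\begin{equation}\label{eq:add}
\Big|\gain\Big(\bigoplus_i g_i\Big)-\sum_i\gain(g_i)\Big|\le\sum_{i\ne j}|F_i\cap F_j|,
\end{equation}
where the last sum is over ordered pairs.

\subsection{Reed-Muller Codes}
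The code $\RM(m,r)$ consists of the functions $V\to\F_2$ of degree at most $r$. Equivalently, it consists of the words orthogonal to all polynomials of degree less than $s$. We use two consequences of the second description.

First, the codewords supported on a flat of dimension $s+\ell$ form a copy of $\RM(s+\ell,\ell)$, whose minimum distance is again $d$. Second, for an affine map $\phi:V\to V$, define $(\phi_*g)(z)=\bigoplus_{x:\phi(x)=z}g(x)$. The map $\phi_*$ is linear, does not increase weights, and takes codewords to codewords.

\subsection{Projection and Restriction}
Let $1\le r\le m-1$. Take an affine hyperplane $H$ and a vector $b$ outside its direction, and let $\B=\{0,b\}$. The \emph{halves} of $y$ are the words $y_0(x)=y(x)$ and $y_1(x)=y(x+b)$, for $x\in H$. Its \emph{projection} is $y_{/\B}=y_0\oplus y_1$. The halves of a codeword lie in $\RM(m-1,r)$, of minimum distance $d/2$. Its projection lies in $\RM(m-1,r-1)$, of minimum distance $d$. Hence
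\begin{equation}\label{eq:down}
\dist(y_{/\B})\le\dist(y),\qquad \min_i\dist(y_i)\le\tfrac12\dist(y).
\end{equation}
Conversely, let $i\in\{0,1\}$, $u\in\RM(m-1,r)$ and $v\in\RM(m-1,r-1)$. We can \emph{assemble} the codeword $c$ with $c_i=u$ and $c_{/\B}=v$. It satisfies
\begin{equation}\label{eq:up}
|y\oplus c|\le 2|y_i\oplus u|+|y_{/\B}\oplus v|.
\end{equation}

\subsection{Known Results}

\begin{fact}[Ruzsa \cite{ruzsa}]\label{f:ruzsa}
If $Y\subseteq V$ is nonempty and $|Y+Y|\le C|Y|$, then the affine hull of $Y$ has at most $C^22^{C^4}|Y|$ points.
\end{fact}

\begin{fact}[\cite{bkssz}]\label{f:test}
There is an absolute constant $c_0>0$ such that, for $m>\ell$, a word at distance $\delta n$ from $\RM(m,\ell)$ has odd weight on at least a fraction $c_0\delta$ of the flats of dimension $\ell+1$.
\end{fact}

\begin{fact}[{\cite[Theorem 5]{kl}}]\label{f:list}
For fixed $\ell$ and $\varepsilon>0$, all codewords of $\RM(m,\ell)$ within $(2-\varepsilon)2^{m-\ell}$ of a given word can be listed in time $n^{O(1)}$.
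\end{fact}

For $\ell\le1$, Fact~\ref{f:list} holds by exhaustive search.

The last two facts are needed only in Section~\ref{sec:approx}. Let $\T=\mathbb{R}/\Z$, $e(t)=\exp(2\pi i t)$ and $D_hP(x)=P(x+h)-P(x)$. A map $P:V\to\T$ is a \emph{$\T$-polynomial} of degree at most $k$ if all its $(k+1)$-fold differences vanish. These are the non-classical polynomials of \cite{tz}. If $P(0)=0$, the \emph{depth} of $P$ is the least $j\ge0$ such that $2^{j+1}P=0$.

\begin{fact}[{\cite{klbias,tz}; see \cite[Theorem 2.12]{hl}}]\label{f:bias}
Fix $k\ge2$ and $\delta>0$. A $\T$-polynomial $P$ of degree at most $k$ with $|\E_x e(P(x))|\ge\delta$ is a function of $O(1)$ $\T$-polynomials of degree less than $k$.
\end{fact}

\begin{fact}[{\cite[polynomial regularity lemma and Theorem 4.1]{bfhhl}}]\label{f:reg}
Fix $k\ge2$ and $R$. Any $R$ $\T$-polynomials of degree less than $k$ are functions of a tuple $Q=(Q_i)$ of $O(1)$ $\T$-polynomials of degree less than $k$, vanishing at $0$, with the following property. Let $Q'=(Q'_i)$ be $\T$-polynomials vanishing at $0$, such that the degree and depth of $Q'_i$ are at most those of $Q_i$. Then, for any $\T$-valued function $\Gamma$ and any $j\le k$, if $\Gamma(Q)$ has degree at most $j$, so does $\Gamma(Q')$.
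\end{fact}

\section{Selection of Flats}
We begin with three lemmas used by both decoders. The first finds the flats on which a sparse set is concentrated. Its proof is the usual argument for the Balog-Szemer\'edi-Gowers theorem \cite{gowers,schoen}, carried out with the Fast Hadamard Transform (FHT). See \cite{tw} for an earlier algorithmic version.

\begin{lemma}\label{lem:find}
Fix $K\ge1$ and $\eta\in(0,1)$. Given $S\subseteq V$ with $|S|\le Kd$, we can find $O(1)$ flats of size $O(d)$ such that the part $S_0$ of $S$ outside them has $\En(S_0)<\eta d^3$. This takes expected time $O(n\log n)$, or deterministic time $O(n^2\log n)$.
\end{lemma}

\begin{proof}
Suppose $\En(S)\ge\eta d^3$. It suffices to find one flat of size $O(d)$ containing $\Omega(d)$ points of $S$, since we can then delete these points and repeat.

Let $N=|S|$, $\alpha=\eta/K^3$ and $\beta=\alpha^2/64$. Then $N\ge\eta^{1/3}d$ and $\En(S)\ge\alpha N^3$. Choose $h$ with probability $\nu_S(h)/N^2$ and let $X=S\cap(S+h)$, so that $\E|X|\ge\alpha N$. Call $(x,x')\in S^2$ \emph{bad} if $\nu_S(x+x')<\beta N$. A pair lies in $X^2$ for exactly $\nu_S(x+x')$ values of $h$, each of probability at most $1/N$. So the number $J$ of bad pairs in $X^2$ has $\E J\le\beta N^2$.

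The variable $|X|^2-32J$ is at most $N^2$ and has mean at least $\alpha^2N^2/2$. With probability at least $\alpha^2/4$, it is therefore at least $\alpha^2N^2/4$. In that case $|X|\ge\alpha N/2$ and $J\le|X|^2/32$. Let $Y$ be the set of points of $X$ with at most $|X|/4$ bad partners in $X$. Then $|Y|\ge7|X|/8=\Omega(d)$.

For $z,z'\in Y$, at least $|X|/2$ points $x\in X$ are bad partners of neither. Since $z+z'=(z+x)+(x+z')$, at least $|X|\beta^2N^2/2$ quadruples in $S^4$ sum to $z+z'$. Hence $|Y+Y|\le4N/(\alpha\beta^2)=O(|Y|)$. By Fact~\ref{f:ruzsa}, the affine hull of $Y$ is the required flat.

For a given $h$, the quantities $\nu_S$, $J$ and $Y$ are computed by $O(1)$ convolutions, and the hull by Gaussian elimination, in time $O(n\log n)$. We either sample $h$ until it succeeds or try every $h$.
\end{proof}

\begin{lemma}\label{lem:merge}
Fix a positive integer-valued function $\Delta(\cdot)$. Given $N=O(1)$ flats of size $O(d)$, we can find, in time $m^{O(1)}$, an integer $\ell=O(1)$ and at most $N$ flats that cover them, have dimensions in $[s,s+\ell]$, and are $\Delta(\ell)$-separated.
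\end{lemma}

\begin{proof}
Enlarge each flat to dimension at least $s$, and let $s+\ell$ bound the dimensions. If two flats are not $\Delta(\ell)$-separated, their affine hull has dimension at most $s+2\ell+\Delta(\ell)$. Replace them by this hull, and replace $\ell$ by $2\ell+\Delta(\ell)$. This happens fewer than $N$ times.
\end{proof}

We next describe the codewords that can improve a sparse residual. Codewords of weight less than $2.5d$ were classified in \cite{kt,kta}. A coarser description suffices for us, but we need it up to weight $Kd$.

\begin{lemma}\label{lem:struct}
Fix $K\ge1$ and $\theta\in(0,1)$. There is $\ell_0=\ell_0(K,\theta)$ such that every $g\in\RM(m,r)$ with $|g|\le Kd$ can be written as $g_1\oplus\cdots\oplus g_p$, where $p\le K+\theta$, each $g_i$ is a nonzero codeword supported on a flat $F_i$ of dimension in $[s,s+\ell_0]$, and $\sum_{i\ne j}|F_i\cap F_j|\le\theta d$.
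\end{lemma}

\begin{proof}
\emph{Step 1: the support $S$ of $g$ is covered by $O(1)$ flats of size $O(d)$.} If $s<2$, single points will do. Otherwise fix $a\in S$, choose a uniformly random linear map $\pi:V\to\F_2^{s-2}$, and let $X=\{x\in S:\pi(x)=\pi(a)\}$. The indicator of a fibre of $\pi$, multiplied by any affine function, has degree less than $s$. So $|X|$ is even and the points of $X$ sum to $0$.

Thus $a$ lies in the affine hull of $X\setminus\{a\}$. Taking a minimal subset with this property, $a$ is the sum of an odd number $k\ge3$ of affinely independent points of $X$. A given $k$-subset of $S$ of this kind lies in $X$ with probability $(4/d)^{k-1}$. If $N_k$ counts the tuples in $S^k$ with sum $a$, the union bound gives
$$1\le\sum_{k\ge3}\frac{4^{k-1}}{k!}\cdot\frac{N_k}{d^{k-1}}.$$
Since $N_k\le(Kd)^{k-1}$, the terms with $k>k_0$ total at most $1/2$, for some $k_0=k_0(K)$. Also $\sum_{k\ge3}4^{k-1}/k!<11$. Hence $N_k\ge d^{k-1}/22$ for some $3\le k\le k_0$.

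Apply Lemma~\ref{lem:find} to $S$ with $\eta=(44k_0K^{k_0})^{-4}$, obtaining flats $G_1,\ldots,G_N$ and a remainder $S_0$. Two applications of Cauchy-Schwarz give
\begin{align*}
\|1_{S_0}*1_S*1_S\|_\infty&\le\En(S_0)^{1/4}\En(S)^{1/4}|S|^{1/2}\\
&\le\eta^{1/4}K^{5/4}d^2 .
\end{align*}
So at most $kK^k\eta^{1/4}d^{k-1}\le d^{k-1}/44$ of the $N_k$ tuples have an entry in $S_0$. Some product $G_{j_1}\times\cdots\times G_{j_k}$ therefore contains $\Omega(d^{k-1})$ tuples with sum $a$. The number of such tuples is exactly $\prod_i|G_{j_i}|/|G|$, where $G=G_{j_1}+\cdots+G_{j_k}$ is a flat containing $a$. Hence $|G|=O(d)$. There are only $O(1)$ possible flats $G$, which proves the claim.

\emph{Step 2: splitting $g$.} Apply Lemma~\ref{lem:merge} to this cover with $\Delta(\ell)=\ell+C$. We obtain $\Delta$-separated flats $F_1,\ldots,F_p$ with directions $U_1,\ldots,U_p$, where $\Delta=\ell+C$. The bound on $p$ does not depend on $C$, so we may take the constant $C\ge p+2$ as large as we wish. If $p\le1$ we are done. Otherwise $s\ge\Delta$.

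Let $\dim F_1=s+\ell_1$. We claim that $g$ has even weight on every flat $T\subseteq F_1$ of dimension $\ell_1+1$ that misses $F_2,\ldots,F_p$. Write $T=t+U$ and $F_j=f_j+U_j$. For $j\ge2$, disjointness gives $t+f_j\notin U+U_j$. So there are linear forms that vanish on $U+U_j$ and equal $1$ at $t+f_j$. Their restrictions to $U_1$ form an affine space of dimension
$$\dim U_1-\dim\big(U_1\cap(U_j+U+\langle t+f_j\rangle)\big),$$
which is at least $(s+\ell_1)-(s-\Delta+\ell_1+2)\ge p$. We can therefore choose such forms $\xi_2,\ldots,\xi_p$, one at a time, with linearly independent restrictions to $U_1$. As $U$ has codimension $s-1$ in $U_1$, they extend to a family of $s-1$ forms $\xi$ whose common kernel in $U_1$ is $U$. The polynomial $\prod_\xi(1+\xi(x+t))$ has degree less than $s$, equals $1_T$ on $F_1$, and vanishes on the other $F_j$. It is orthogonal to $g$, which proves the claim.

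A random flat of dimension $\ell_1+1$ in $F_1$ meets a given $F_j$, $j\ge2$, with probability at most $2^{1-\Delta}$. By Fact~\ref{f:test}, $g\cap F_1$ is within $2p2^{-C}d/c_0$ of a codeword $g_1$ supported on $F_1$. Define $g_2,\ldots,g_p$ in the same way. The overlaps $|F_i\cap F_j|$ total at most $p^22^{-C}d$, so
$$|g\oplus g_1\oplus\cdots\oplus g_p|\le(1+2/c_0)\,p^22^{-C}d\le\theta d$$
for large $C$. A codeword of weight less than $d$ is zero, so $g=\bigoplus_i g_i$. Discard the zero terms. By \eqref{eq:add} with $E=\emptyset$, we have $pd\le\sum_i|g_i|\le(K+\theta)d$.
\end{proof}

For example, if $m\ge2r$, the codeword $x_1\cdots x_r\oplus x_{r+1}\cdots x_{2r}$ has weight less than $2d$. For large $r$ it lies in no flat of size $O(d)$, but it splits into two flats of size $d$ that share only $2^{-r}d$ points.

\section{Exact Decoding}

\begin{theorem}\label{thm:exact}
Fix $\varepsilon\in(0,1)$. There is a deterministic algorithm, running in time $n^{O(1)}$, that takes any $0\le r\le m$ and any word $y$ with $\dist(y)\le(2-\varepsilon)d$, and returns all the codewords of $\RM(m,r)$ nearest to $y$.
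\end{theorem}

\begin{proof}
The cases $r=0$ and $r=m$ are trivial. Otherwise, call the algorithm on $y_{/\B}$, $y_0$ and $y_1$. Take one output of each call, and assemble a codeword for each $i\in\{0,1\}$. By \eqref{eq:down} and \eqref{eq:up}, one of the two, say $c$, has $|y\oplus c|\le4d$. (If the input violates the hypothesis and neither does, return $0$.)

Let $E=y\oplus c$, and let $c\oplus g$ be any nearest codeword. Then $g$ has maximum gain among codewords, and $|g|\le6d$. Write $g=\bigoplus_i g_i$ as in Lemma~\ref{lem:struct}, with $K=6$ and $\theta=\varepsilon/4$. There are at most six terms. We construct a list of size $n^{O(1)}$ that contains all of them.

Removing $g_i$ from $g$ cannot increase the gain. So \eqref{eq:add} gives $\gain(g_i)\ge-2\theta d$, and
$$|E\cap F_i|\ge|E\cap g_i|=\tfrac12\big(|g_i|+\gain(g_i)\big)\ge d/4.$$
Apply Lemma~\ref{lem:find} to $E$ with $\eta=8^{-4}2^{-\ell_0}$, obtaining flats $G_j$. By \eqref{eq:energy}, the remainder has at most $d/8$ points in $F_i$. Hence $|F_i\cap G_j|=\Omega(d)$ for some $j$, and this intersection has codimension $O(1)$ in both flats. Thus $F_i$ is obtained from $G_j$ by imposing $O(1)$ affine equations and then adjoining $O(1)$ points. We enumerate the $n^{O(1)}$ flats $F$ of this form whose dimension lies in $[s,s+\ell_0]$.

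Next,
$$|(E\cap F_i)\oplus g_i|\le|E\oplus g|+\theta d\le(2-\varepsilon/2)d.$$
The codewords supported on an enumerated flat $F$ form an RM code of order at most $\ell_0$ and minimum distance $d$. By Fact~\ref{f:list}, we can list those within $(2-\varepsilon/2)d$ of $E\cap F$ in polynomial time. The union of these lists contains every $g_i$. We try all sums of at most six listed words, including the empty sum, and add those of maximum gain to $c$.

There are $O(3^m)$ recursive calls in total, and each does a polynomial amount of work.
\end{proof}

The radius in Theorem~\ref{thm:exact} cannot be raised to $2d$. The randomized ETH states that 3-SAT has no bounded-error algorithm with running time subexponential in the number of variables. It rules out deciding whether an $N$-vertex graph has a $k$-clique in randomized time $2^{O(k)}N^{O(1)}$ \cite{chen}.

\begin{theorem}\label{thm:hard}
Fix $\delta>0$ and a polynomial-time computable function $r(m)$ with $2\le r(m)\le(1-\delta)m$ for large $m$. Under the randomized ETH, no bounded-error polynomial-time algorithm finds a nearest codeword of $\RM(m,r(m))$ for all words $y$ with $\dist(y)\le2d$.
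\end{theorem}

\begin{proof}
Take a graph with $N$ vertices, and identify them with elements of the field $\F_{2^a}$, where $a=\lceil\log N\rceil$. Let $\psi(v)=(v,v^3)\in\F_2^{2a}$. For $v\ne v'$, the sum $\psi(v)+\psi(v')$ is nonzero and determines $v+v'$ and $vv'$, hence $\{v,v'\}$.

For $u\in\F_2^k$, define $S_u$ to be the set of all $\psi(v)$ if $u$ has weight one, the set of all $\psi(v)+\psi(v')$ over edges $vv'$ if $u$ has weight two, and the empty set otherwise. For a linear map $M:\F_2^k\to\F_2^{2a}$, let $\val(M)=\#\{u:Mu\in S_u\}$. The graph has a $k$-clique if and only if $\max_M\val(M)=k+\binom k2$.

Let $n_0=2^{k+2a}$. Let $Z$ be the set of $(u,x)\in\F_2^k\times\F_2^{2a}$ with $u=0$ or $x=0$, and define
$$W(u,x)=2n_01_Z(u,x)+2^{-2a}\sum_{w\in S_u}(-1)^{w\cdot x}.$$
For a polynomial $q(u,x)$ of degree at most two, let $\Phi(q)=\sum_{u,x}W(u,x)(-1)^{q(u,x)}$. If $q$ vanishes on $Z$, then $q=Mu\cdot x$ for some $M$, and $\Phi(q)=2n_0|Z|+\val(M)$. Otherwise $\Phi(q)\le2n_0|Z|-4n_0+n_0$. So the integer $\Phi^*=\max_q\Phi(q)$ determines $\max_M\val(M)$.

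Take $m=\lceil6(k+2a)/\delta\rceil$ and a flat $G\subseteq V$ of dimension $s+2$. Then $|G|\ge n_0^6$ and $n=n_0^{O(1)}$. Give $G$ coordinates $(u,x,z)$. Let $y$ vanish outside $G$, and choose its bits on $G$ independently, with $\E(-1)^{y(u,x,z)}=W(u,x)/(3n_0)$. One of the codewords $0$ and $1_G$ is within $2d$ of $y$. An affine retraction $\phi$ onto $G$ satisfies $\phi_*y=y$, so some nearest codeword is supported on $G$. Therefore $\dist(y)$ determines the maximum, over polynomials $q$ of degree at most two on $G$, of the correlation $|G|^{-1}\sum_G(-1)^{y\oplus q}$.

By fixing $z$, we see that the expected correlation of any $q$ is at most $\Phi^*/(3n_0^2)$, with equality for some $q$. By Hoeffding's inequality, the correlation deviates from its mean by more than $1/(9n_0^2)$ with probability at most $2\exp(-|G|^{1/3}/162)$. There are $2^{O(\log^2|G|)}$ polynomials $q$. So, with probability $1-o(1)$, rounding $3n_0^2$ times the maximum correlation gives $\Phi^*$. A polynomial-time decoder would thus detect a $k$-clique in time $2^{O(k)}N^{O(1)}$.
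\end{proof}

\section{Decoding up to Any Constant Multiple of the Minimum Distance}\label{sec:approx}

\subsection{Codes of Bounded Order}
Beyond radius $2d$, we need an approximate substitute for Fact~\ref{f:list}. We obtain it by induction on the degree, which requires us to treat several polynomials at once.

A \emph{filtered group of degree at most $k$} is a finite abelian group with subgroups $A=A_1\supseteq A_2\supseteq\cdots$ such that $2A_j\subseteq A_{j+1}$ and $A_{k+1}=0$. Let $\cP(V,A)$ be the group of maps $P:V\to A$ with $P(0)=0$ whose $j$-fold differences take values in $A_j$ for every $j\ge1$. This class is closed under composition with linear maps of the domain. For a character $\lambda:A\to\T$, the map $\lambda P$ is a $\T$-polynomial of degree at most $k$.

Write $x_I=\prod_{i\in I}x_i\in\{0,1\}$. The members of $\cP(V,A)$ are exactly the maps
\begin{equation}\label{eq:taylor}
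P(x)=\sum_{I\ne\emptyset}a_Ix_I,\qquad a_I\in A_{|I|}.
\end{equation}
Indeed, $a_I$ is an $|I|$-fold difference of $P$ at $0$. Conversely, the difference of $ax_I$ along a coordinate $i\in I$ is $ax_{I\setminus\{i\}}-2ax_I$. So if $a_I\in A_{|I|+j}$ for all $I$, the same holds for every translate, and it holds with $j+1$ in place of $j$ for every difference. We can pass between values and coefficients in time $O(n\log n)$.

Given a colouring $\chi:V\to\{1,\ldots,q\}$, we say that $P'$ \emph{$\varepsilon$-matches} $P$ if, for uniform $x$, the distributions of $(\chi(x),P(x))$ and $(\chi(x),P'(x))$ are within $\varepsilon$ in total variation.

\begin{lemma}\label{lem:match}
Fix $A$, $q$ and $\varepsilon\in(0,1)$. There is a randomized algorithm, running in time $O(n\log n)$, that takes $\chi$ and outputs $P'\in\cP(V,A)$, such that each given $P\in\cP(V,A)$ is $\varepsilon$-matched by $P'$ with probability $\Omega(1)$.
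\end{lemma}

\begin{proof}
We use induction on the degree bound $k$. To \emph{guess} means to choose uniformly among $O(1)$ options, and we analyse the case in which the guess is right. If a step cannot be carried out, or its result is not of the form \eqref{eq:taylor}, it returns the zero map. For bounded $n$ we guess $P$, so assume that $n$ is large.

\emph{Step 1: discarding irrelevant characters.} Let $\delta=\varepsilon/(q|A|)$. Consider the coefficients $\E_x1[\chi(x)=a]\,e(\lambda P(x))$, indexed by colours $a$ and characters $\lambda$. Let $\Lambda$ be the set of characters that have a coefficient of modulus at least $\delta$. Guess $\Lambda$, together with such a colour for each $\lambda\in\Lambda$, and let $f_\lambda$ be the indicator of that colour. Let $B$ be the common kernel of $\Lambda$, and give $A/B$ the quotient filtration.

Suppose that we have a $\delta$-match for $P$ modulo $B$. Lift its coefficients in \eqref{eq:taylor} to the groups $A_{|I|}$, and add $\sum_ib_ix_i$, with the $b_i$ independent and uniform in $B$. Call the result $P'$. If $\lambda$ vanishes on $B$, the coefficients of $P$ and $P'$ at $\lambda$ differ by at most $2\delta$. If it does not, those of $P$ have modulus less than $\delta$. Those of $P'$ then have mean square at most $1/n$, because distinct points contribute uncorrelated terms. So, with probability at least $1/2$, all coefficients differ by at most $2\delta$. By Fourier inversion, $P'$ then $\varepsilon$-matches $P$.

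We may therefore replace $A$ by $A/B$. It remains to $\delta$-match $P$, given that $\Lambda$ separates the points of $A$ and that $|\E f_\lambda e(\lambda P)|\ge\delta$ for all $\lambda\in\Lambda$.

If $k=1$, each $\lambda P$ is linear. By Parseval's identity it is one of at most $\delta^{-2}$ candidates, which the FHT finds. Guessing one for each $\lambda$ determines $P$. From now on let $k\ge2$.

\emph{Step 2: local search.} Say that a map has \emph{rank} at most $R$ if it is a function of $R$ $\T$-polynomials of degree less than $k$. We show that the conclusion of the lemma holds, for any fixed accuracy and number of colours, if we are also given a \emph{centre} $P^0\in\cP(V,A)$ such that $P-P^0$ has bounded rank.

Write $P-P^0=\Gamma(Q)$, with $Q=(Q_i)$ as in Fact~\ref{f:reg} and each $Q_i$ nonzero. Let $k_i$ be the degree of $Q_i$, and consider the cyclic group generated by its values. For $1\le j\le k_i+1$, take the $j$-th subgroup to consist of the elements killed by $2^{k_i-j+1}$. The identity $D_hD_h=-2D_h$ shows that the $j$-fold differences of $Q_i$ lie in this subgroup. In particular, the first subgroup is the whole group. The product $A'$ of these groups is thus a filtered group of bounded size and degree at most $k-1$, and $Q\in\cP(V,A')$.

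Every $Q'\in\cP(V,A')$ satisfies the degree and depth conditions of Fact~\ref{f:reg}. For $j\le k+1$ and any character $\lambda$ vanishing on $A_j$, the map $\lambda\Gamma(Q)$ has degree less than $j$, and hence so does $\lambda\Gamma(Q')$. Since also $\Gamma(0)=0$, we get $\Gamma(Q')\in\cP(V,A)$.

Now guess $A'$ and $\Gamma:A'\to A$. Use the induction hypothesis, with the colouring $(\chi,P^0)$, to obtain $Q'$ matching $Q$. Then $P^0+\Gamma(Q')$ matches $P$ with the same accuracy.

\emph{Step 3: finding a centre.} Choose a uniformly random chain of subspaces $V_1\subset\cdots\subset V_m=V$, with $\dim V_j=j$. For maps on $V_j$, with averages taken over $V_j$, define
\begin{align*}
\sigma(P')&=\prod_{\lambda\in\Lambda}|\E f_\lambda e(\lambda P')|,\\
\kappa(P',P'')&=\prod_{\lambda\in\Lambda}|\E\, e(\lambda(P'-P''))|.
\end{align*}
A random pair of distinct nonzero points of $V_j$ is a uniform such pair in $V$. So the averages of a bounded function over $V_j$ and over $V$ differ by $O(2^{-j})$ in mean square. Let $\alpha=\frac12(\delta/2)^{|A|}$. By Chebyshev's inequality and a union bound, there is $j_0=O(1)$ such that, with probability at least $1/2$, we have $\sigma(P)\ge2\alpha$ on $V_j$ for every $j\ge j_0$. Assume this event.

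For $j=j_0,\ldots,m$, we build a list $\cL_j\subseteq\cP(V_j,A)$ of bounded size. Call it \emph{good} if some member $P^0$ has $\kappa(P,P^0)\ge\alpha^2/4$. In that case every factor of $\kappa(P,P^0)$ is at least $\alpha^2/4$. As $\Lambda$ separates points, Fact~\ref{f:bias} shows that $P-P^0$ has rank at most $R$ on $V_j$, for a constant $R$ that does not depend on $j$. The list $\cL_{j_0}=\cP(V_{j_0},A)$ is good.

Suppose that $\cL_{j-1}$ is good, with $P^0$ as above. Take $b\in V_j\setminus V_{j-1}$, and write $x\in V_j$ as $\rho(x)+\xi(x)b$, with $\rho(x)\in V_{j-1}$ and $\xi(x)\in\{0,1\}$. Then
$$P(x)=P(\rho(x))+\xi(x)\,(D_bP)(\rho(x)).$$
The last term is a function of $\xi/2$ and the maps $\lambda(D_bP)\circ\rho$, all of degree less than $k$. So $P-P^0\circ\rho$ has rank at most $R+|A|+1$ on $V_j$.

Start with $\cL_j$ empty and perform $C(m-j+1)$ trials, for a large constant $C$. In each trial, choose $P^0\in\cL_{j-1}$ at random. Run Step~2 on $V_j$ with centre $P^0\circ\rho$, the rank bound just obtained, accuracy $\alpha^2/(8|A|)$, and the colouring formed by $\chi$ and all current members of $\cL_j$. Add the output $P'$ to $\cL_j$ if $\sigma(P')\ge\alpha$ and $\kappa(P',P'')\le\alpha^2/2$ for every current member $P''$.

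The list stays bounded. Its members give unit vectors $\bigotimes_\lambda e(\lambda P')$ whose pairwise inner products have modulus at most $\alpha^2/2$. Their inner products with $\bigotimes_\lambda f_\lambda$, a vector of norm at most $1$, have modulus at least $\alpha$. Summing $L$ of them with suitable phases gives $\alpha^2L^2\le L+\alpha^2L^2/2$. Hence $L\le2/\alpha^2$.

Consider a trial made while $\cL_j$ is not good. With conditional probability $\Omega(1)$, its output $P'$ matches $P$. Replacing $P$ by $P'$ then changes $\sigma$ and each $\kappa(\cdot,P'')$ by at most $\alpha^2/4$, so $P'$ is added. At most $2/\alpha^2$ additions are possible. By a binomial tail bound, for large $C$ the list $\cL_j$ fails to become good with probability at most $2^{-(m-j+2)}$. These probabilities sum to at most $1/2$.

Finally, guess a centre in $\cL_m$ and apply Step~2 with accuracy $\delta$. The total time is $\sum_jO((m-j+1)j2^j)=O(n\log n)$.
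\end{proof}

Take $A=A_\ell=\F_2$, $A_{\ell+1}=0$ and $\chi=y$. A nearest codeword of $\RM(m,\ell)$ is $P$ or $P\oplus1$ for some $P\in\cP(V,A)$. Repeat the algorithm $O(1)$ times, and keep the best of the outputs and their complements. For fixed $\ell$, this finds a codeword within $\dist(y)+\varepsilon n$ of $y$ in time $O(n\log n)$, with any fixed success probability less than $1$. For $\ell=0$, we use a majority vote.

\subsection{Codes of Arbitrary Order}
The next lemma supplies the step that replaces aggregation. We can no longer afford to enumerate the flats of Lemma~\ref{lem:struct}. Instead, we show that the optimal correction can be folded, with little loss, into flats computed from the residual alone.

\begin{lemma}\label{lem:refine}
Fix $K\ge1$ and $\varepsilon\in(0,1]$. Given $E\subseteq V$ with $|E|\le Kd$, we can compute in expected time $O(n\log n)$ a codeword $h\in\RM(m,r)$ such that $|E\oplus h|\le\dist(E)+\varepsilon d$ with probability at least $1/2$.
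\end{lemma}

\begin{proof}
Let $\theta=\varepsilon/(16K)$ and $\ell_0=\ell_0(2K,\theta)$. Apply Lemma~\ref{lem:find} to $E$ with $\eta=\theta^42^{-\ell_0}$, and let the constant $N\ge1$ bound the number of flats. Apply Lemma~\ref{lem:merge} with the constant $\Delta=\ell_0+\lceil2\log(N/\theta)\rceil$. This gives $\Delta$-separated flats $G_j$ of dimension $s+O(1)$, whose overlaps total at most $\theta d$.

The codewords supported on $G_j$ form an RM code of bounded order. Maximizing the gain over this code is the same as decoding $E\cap G_j$. Using Lemma~\ref{lem:match}, find for each $j$ a codeword $h_j\subseteq G_j$ whose gain is within $\theta d/N$ of the maximum, with overall success probability at least $1/2$. Output $h=\bigoplus_jh_j$.

Let $g$ be a codeword of maximum gain. Its gain is nonnegative, so $|g|\le2Kd$. Write $g=g_1\oplus\cdots\oplus g_p$ as in Lemma~\ref{lem:struct}, where $p\le3K$.

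For each $i$, at most one $j$ satisfies $|F_i\cap G_j|>\theta d/N$. Otherwise the direction of $F_i$ would contain two subspaces of dimension greater than $s-\log(N/\theta)$, lying in the directions of two different $G_j$. Their intersection would have dimension greater than $s-2\log(N/\theta)-\ell_0\ge s-\Delta$, contradicting separation. Moreover, by \eqref{eq:energy}, at most $\theta d$ points of $E\cap F_i$ lie outside all the $G_j$.

If there is no such $j$, then $\gain(g_i)\le|E\cap F_i|\le2\theta d$, and we put $g_i'=0$. If there is one, then at most $2\theta d$ points of $E\cap F_i$ lie outside $G_j$. Let $\phi$ be an affine retraction of $V$ onto $F_i\cap G_j$, and put $g_i'=\phi_*g_i$. With $X=g_i\setminus G_j$, the codeword $g_i'$ differs from $g_i\cap G_j$ in at most $|X|$ positions. Therefore
\begin{align*}
\gain(g_i')&\ge\gain(g_i\cap G_j)-|X|,\\
\gain(g_i)&\le\gain(g_i\cap G_j)-|X|+4\theta d.
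\end{align*}
In both cases, $g_i'\subseteq F_i$ and $\gain(g_i')\ge\gain(g_i)-4\theta d$.

Let $h_j'$ be the sum of the $g_i'$ assigned to $G_j$. It is a codeword supported on $G_j$. Using \eqref{eq:add} three times and the choice of the $h_j$, we get
\begin{align*}
\gain(h)&\ge\sum_j\gain(h_j')-2\theta d\ge\sum_i\gain(g_i')-3\theta d\\
&\ge\gain(g)-(4p+4)\theta d\ge\gain(g)-\varepsilon d.\qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{thm:main}
Fix $K\ge1$ and $\varepsilon\in(0,1]$. There is a randomized decoder with the following property. For any $0\le r\le m$ and any word $y$ with $\dist(y)\le Kd$, it runs in expected time $O(n\log^3n)$ and returns $\hat c\in\RM(m,r)$ such that, with probability at least $1-1/n$,
$$|y\oplus\hat c|\le\dist(y)+\varepsilon d.$$
\end{theorem}

\begin{proof}
Call an input \emph{valid} if $\dist(y)\le K_sd$, where $K_s=K+1/(s+1)$. We first give a recursive procedure whose output is always within $(K+2)d$ of its input. It may run forever on an invalid input. For $r=0$ it takes a majority vote, and for $r=m$ it returns $y$. Otherwise it does the following.
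\begin{enumerate}
\item \textbf{Projection:} Choose a uniformly random affine hyperplane $H$, and any $b$ outside its direction. Call the procedure on $y_{/\B}$.
\item \textbf{Restriction:} Run the calls on $y_0$ and $y_1$ together, alternating $s^2$ operations of the first with one operation of the second. Stop when either returns.
\item \textbf{Refinement:} Assemble a codeword $c$ from the two outputs. By \eqref{eq:up}, $E=y\oplus c$ has weight at most $2(K+2)d$. Apply Lemma~\ref{lem:refine} to $E$, with accuracy parameter $1$, until it gives $h$ with $|E\oplus h|\le(K+2)d$. Return $c\oplus h$.
\end{enumerate}

Let $y$ be valid. Each attempt in the last step succeeds with probability at least $1/2$. By \eqref{eq:down}, the projection and at least one half are valid.

We next bound the probability $p_s$ that $y_0$ is invalid. Let $E^*$ be the difference between $y$ and a nearest codeword, and let $D=|E^*\cap H|-|E^*\setminus H|$. The values of a uniformly random affine function are pairwise independent, and the function is nonconstant with probability at least $1/2$. Hence $\E D^2\le2|E^*|\le2(K+1)d$. The half $y_0$ is valid whenever $D\le(K_{s-1}-K_s)d=d/(s(s+1))$. By Chebyshev's inequality,
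$$p_s\le2(K+1)s^2(s+1)^22^{-s}.$$

The restriction step costs at most $1+s^{-2}$ times the call on $y_0$, and at most $s^2+1$ times the call on $y_1$. Let $\tau(m,s)$ be the largest expected number of operations on a valid input, and let $a_s=1+s^{-2}+(s^2+1)p_s$. Then
$$\tau(m,s)\le\tau(m-1,s)+a_s\tau(m-1,s-1)+Cm2^m$$
for a constant $C$. By induction, $\tau(m,s)\le C(m+1)^22^m\prod_{j=1}^sa_j$. The product is bounded, since $\sum_j(a_j-1)$ converges. Scheduling an operation requires a descent through at most $m$ pending calls, which costs a further factor $O(m)$. The expected time is therefore $O(n\log^3n)$.

The given word is valid, so the procedure returns a codeword $c$ within $(K+2)d$ of it. Apply Lemma~\ref{lem:refine} to $y\oplus c$ with accuracy $\varepsilon$, independently $m$ times, and return the best $c\oplus h$. All $m$ attempts fail with probability at most $1/n$.
\end{proof}

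For fixed $r$, taking $K=2^r$ covers every received word. For arbitrary $r$, we obtain exact correction of the following patterns.

\begin{corollary}\label{cor:margin}
Let the error pattern $E$ have weight at most $Kd$.
\begin{enumerate}
\item[(i)] If $|E\oplus g|>|E|+\varepsilon d$ for every nonzero codeword $g$, then the decoder of Theorem~\ref{thm:main} returns the transmitted codeword with probability at least $1-1/n$.
\item[(ii)] There is $\gamma=\gamma(K)>0$ such that the hypothesis of (i) holds with $\varepsilon=1/4$ whenever every flat of size $d$ contains at most $\gamma d$ errors.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) is immediate. For (ii), suppose that $g\ne0$ and $|E\oplus g|\le|E|+d/4$. Then $|g|\le(2K+1)d$, so by Lemma~\ref{lem:struct}, $g$ is covered by $O(1)$ flats of size $d$. For small $\gamma$ this gives $|E\cap g|\le d/4$. Then $|E\oplus g|\ge|E|+d/2$, a contradiction.
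\end{proof}

With $\varepsilon=0$, the hypothesis of (i) says exactly that the transmitted codeword is the unique nearest one. So only the margin separates the patterns in (i) from those corrected by ML decoding.

As an example, we return to bursts. Fix $K$, and let $M\le d$ be a power of two. Place $\beta\le KM$ bursts of length $d/M$ at independent uniform positions in the lexicographic order, read cyclically, and let an adversary choose the errors inside them. Divide the coordinates into consecutive blocks of length $d/M$. These are the cosets of a subspace, and each burst lies in its starting block and the next one.

With probability at least $1-2^{\beta+1-r}$, the $\beta$ starting blocks are affinely independent in the quotient space, and so are the $\beta$ next blocks. A flat of size $d$ that meets $j$ affinely independent blocks has at most $j\min(d/M,2^{1-j}d)\le(1+\log M)d/M$ points in them. Hence Corollary~\ref{cor:margin}(ii) applies once $2(1+\log M)/M\le\gamma(K)$. For fixed large $M$ and growing $r$, almost every placement of these bursts is thus correctable, whatever their contents. Their total length may be $Kd$, whereas the results of \cite{rk} require fewer than $d/2$ errors.

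\section{Conclusion}
We showed that ML decoding of RM codes of every order takes polynomial time up to radius $(2-\varepsilon)d$. Under the randomized ETH, the threshold $2d$ is sharp for $2\le r\le(1-\delta)m$. With an additive loss of $\varepsilon d$, any constant multiple of $d$ can be reached in quasi-linear expected time.

Our decoders use one projection per call, but they also decode halves of the received word and do not aggregate by majority vote. We do not know which patterns of weight $Kd$ the original RPA decoder corrects. It also remains to obtain moderate constants, and to determine how fast $K$ may grow with $n$ while polynomial-time approximate decoding stays possible.

\begin{thebibliography}{99}
\bibitem{muller} D.~E. Muller, ``Application of Boolean algebra to switching circuit design and to error detection,'' \emph{IRE Trans. Electron. Comput.}, 1954.
\bibitem{reed} I.~S. Reed, ``A class of multiple-error-correcting codes and the decoding scheme,'' \emph{IRE Trans. Inf. Theory}, 1954.
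\bibitem{kudekar} S.~Kudekar, S.~Kumar, M.~Mondelli, H.~D. Pfister, E.~\c{S}a\c{s}o\u{g}lu, and R.~Urbanke, ``Reed-Muller codes achieve capacity on erasure channels,'' in \emph{Proc. STOC}, 2016.
\bibitem{reeves} G.~Reeves and H.~D. Pfister, ``Reed-Muller codes on BMS channels achieve vanishing bit-error probability for all rates below capacity,'' \emph{IEEE Trans. Inf. Theory}, 2024.
\bibitem{abbesandon} E.~Abbe and C.~Sandon, ``A proof that Reed-Muller codes achieve Shannon capacity on symmetric channels,'' in \emph{Proc. FOCS}, 2023.
\bibitem{dumer} I.~Dumer, ``Recursive decoding and its performance for low-rate Reed-Muller codes,'' \emph{IEEE Trans. Inf. Theory}, 2004.
\bibitem{yeabbe} M.~Ye and E.~Abbe, ``Recursive projection-aggregation decoding of Reed-Muller codes,'' \emph{IEEE Trans. Inf. Theory}, 2020.
\bibitem{rameshwar} V.~A. Rameshwar and V.~Lalitha, ``An analysis of RPA decoding of Reed-Muller codes over the BSC,'' arXiv:2412.08129.
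\bibitem{ssv} R.~Saptharishi, A.~Shpilka, and B.~L. Volk, ``Efficiently decoding Reed-Muller codes from random errors,'' \emph{IEEE Trans. Inf. Theory}, 2017.
\bibitem{gkz} P.~Gopalan, A.~Klivans, and D.~Zuckerman, ``List-decoding Reed-Muller codes over small fields,'' in \emph{Proc. STOC}, 2008.
\bibitem{kl} T.~Kaufman and S.~Lovett, ``The list-decoding size of Reed-Muller codes,'' arXiv:0811.2356. See also T.~Kaufman, S.~Lovett, and E.~Porat, \emph{IEEE Trans. Inf. Theory}, 2012.
\bibitem{tw} M.~Tulsiani and J.~Wolf, ``Quadratic Goldreich-Levin theorems,'' \emph{SIAM J. Comput.}, 2014.
\bibitem{cs} D.~Castro-Silva, J.~Bri\"et, S.~Arunachalam, A.~Dutt, and T.~Gur, ``An algorithmic Polynomial Freiman-Ruzsa theorem,'' arXiv:2604.04547.
\bibitem{klt} D.~Kim, A.~Li, and J.~Tidor, ``Cubic Goldreich-Levin,'' in \emph{Proc. SODA}, 2023.
\bibitem{hl} H.~Hatami and S.~Lovett, ``Estimating the distance from testable affine-invariant properties,'' in \emph{Proc. FOCS}, 2013, arXiv:1306.0649.
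\bibitem{rk} S.~P.~S. Rathore and N.~Kashyap, ``RPA decoding with few subspace projections for correcting structured error patterns in RM codes,'' arXiv:2610.16240.
\bibitem{rsv} B.~Reed, K.~Smith, and A.~Vetta, ``Finding odd cycle transversals,'' \emph{Oper. Res. Lett.}, 2004.
\bibitem{ruzsa} I.~Z. Ruzsa, ``An analog of Freiman's theorem in groups,'' \emph{Ast\'erisque}, vol.~258, 1999.
\bibitem{bkssz} A.~Bhattacharyya, S.~Kopparty, G.~Schoenebeck, M.~Sudan, and D.~Zuckerman, ``Optimal testing of Reed-Muller codes,'' in \emph{Proc. FOCS}, 2010.
\bibitem{tz} T.~Tao and T.~Ziegler, ``The inverse conjecture for the Gowers norm over finite fields in low characteristic,'' \emph{Ann. Comb.}, 2012.
\bibitem{klbias} T.~Kaufman and S.~Lovett, ``Worst case to average case reductions for polynomials,'' in \emph{Proc. FOCS}, 2008.
\bibitem{bfhhl} A.~Bhattacharyya, E.~Fischer, H.~Hatami, P.~Hatami, and S.~Lovett, ``Every locally characterized affine-invariant property is testable,'' in \emph{Proc. STOC}, 2013, arXiv:1212.3849.
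\bibitem{gowers} W.~T. Gowers, ``A new proof of Szemer\'edi's theorem for arithmetic progressions of length four,'' \emph{Geom. Funct. Anal.}, 1998.
\bibitem{schoen} T.~Schoen, ``New bounds in Balog-Szemer\'edi-Gowers theorem,'' \emph{Combinatorica}, 2015.
\bibitem{kt} T.~Kasami and N.~Tokura, ``On the weight structure of Reed-Muller codes,'' \emph{IEEE Trans. Inf. Theory}, 1970.
\bibitem{kta} T.~Kasami, N.~Tokura, and S.~Azumi, ``On the weight enumeration of weights less than $2.5d$ of Reed-Muller codes,'' \emph{Inf. Control}, 1976.
\bibitem{chen} J.~Chen, X.~Huang, I.~A. Kanj, and G.~Xia, ``Strong computational lower bounds via parameterized complexity,'' \emph{J. Comput. Syst. Sci.}, 2006.
\end{thebibliography}

\end{document}
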